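\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Lh}{\hat{L}}
\newcommand{\Regret}{\mathrm{Regret}}

\title{\textbf{The Leader's Margin: A Short Analysis of Perturbation Algorithms for Adversarial Multi-armed Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Tewari proved that follow the perturbed leader (FTPL) has sublinear regret in adversarial multi-armed bandits whenever the perturbation has a bounded generalized hazard rate. They deduced that Gaussian perturbations are near optimal. We give a short proof of both results, with the same tunings and no worse constants. It rests on one observation: lowering a coordinate of a vector by $d$ lowers the maximum by the smaller of $d$ and that coordinate's lead. The proof uses no Bregman divergence, Hessian, or Mills ratio inequality. With $N$ arms and $T$ rounds, it also improves the Gaussian bound to $O(\sqrt{NT}\,(\log N\log (NT))^{1/4})$ and the bound for bounded support and bounded density from $o(T)$ to $O((NT)^{2/3})$.
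\end{abstract}
Keywords: online learning, multi-armed bandits, follow the perturbed leader, Gaussian perturbation, hazard rate

\section{Introduction}

One of the oldest strategies in online learning is to add noise to the cumulative losses and play the action that then looks best \citep{Hannan57,KV05}. This strategy, follow the perturbed leader (FTPL), extends to the adversarial multi-armed bandit problem once the losses are replaced by importance weighted estimates. The benchmark there is the $\Omega(\sqrt{NT})$ lower bound of \citet{Auer02}. \citet{KE05} and \citet{Poland05} came within a logarithmic factor of it using noise with exponential tails.

\citet{ALT15} extended the analysis to perturbations whose hazard rate $f/(1-F)$ is bounded. They conjectured that a hazard rate increasing to infinity, such as that of the Gaussian, forces linear regret. \citet{LT18}, henceforth LT, refuted this conjecture. Their main theorem bounds the regret whenever the \emph{generalized hazard rate} $f(z)|z|^\alpha/(1-F(z))^{1-\alpha}$ is bounded (LT Theorems 4.1 and 4.2, in the arXiv numbering). For the Gaussian it gives regret $O(\sqrt{NT\log N}\log T)$ when $T>N$ (LT Theorem 4.6).

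Their proof splits the regret into three penalties, one of which is a Bregman divergence of a smoothed maximum. It differentiates the smoothed maximum twice, writes the divergence as a double integral of the Hessian, and estimates that integral. The Gaussian case further needs a Mills ratio inequality, a bound on the generalized hazard rate, and a choice of $\alpha$ depending on $T$.

We know of no other proof of these results. \citet{AJLMT19} recast the hazard rate analysis in terms of differential stability. \citet{HIT23} and \citet{LHIO24,LHIO25} reach the optimal rate with Fr\'echet-type perturbations, which have heavy tails. \citet{Wei26} treats Gaussian noise in linear bandits, but for a different algorithm with adaptive covariance and explicit exploration.

The contribution of this paper is a simpler proof of LT's theorems. First, we observe that nothing needs to be differentiated. A bandit update changes one coordinate, so its effect on the perturbed maximum can be written down exactly in terms of the leader's margin. This gives a regret bound under a single condition on the noise (Theorem~\ref{thm:main}). Second, checking the condition takes one displayed line for the generalized hazard rate (Theorem~\ref{thm:ghr}) and two for the Gaussian (Theorem~\ref{thm:gauss}), where no hazard rate appears at all. These three short proofs are the whole argument. Finally, the same condition sharpens LT's bounds for bounded support and for light tails (Corollaries~\ref{cor:bounded} and~\ref{cor:light}).

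Several ingredients are borrowed. Telescoping the perturbed maximum is the be-the-leader argument of \citet{KV05}. The use of one auxiliary perturbation, and the reduction of bandit regret to one-step changes in the arm probabilities, are standard \citep[see, for example,][]{NB13,HIT23}. \citet{DLN13} control full information FTPL through the probability of a small lead. Conditioning on the best competing arm is taken from \citet{ALT15}. Applying Jensen's inequality to the resulting tail probability is LT's idea, as is the estimate~\eqref{eq:ghrwindow}. What we add is the margin computation~\eqref{eq:margin}, the condition~\eqref{eq:window}, and the direct treatment of the Gaussian.

\section{Follow the Perturbed Leader with Bandit Feedback}

There are $N\ge2$ arms and $T\ge1$ rounds. Before the game, an adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$. (LT work with the gains $-\ell_t$.) In round $t$ the learner picks an arm $i_t$ and sees only $\ell_{t,i_t}$. Its regret is
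\[
\Regret_T=\sum_{t=1}^T\ell_{t,i_t}-\min_j\sum_{t=1}^T\ell_{t,j}.
\]
Throughout, $\cD$ is a distribution on $\RR$ with finite mean, density $f$ and tail function $\Fb=1-F$. The variables $Z_1,\dots,Z_N$ are i.i.d.\ from $\cD$ and independent of the learner's choices, and $Q$ is any number with
\[
\EE[\max_iZ_i]-\EE[Z_1]\le Q.
\]
Logarithms are natural, and $x_+=\max\{x,0\}$.

\subsection{The Algorithm}

Fix a scale $\eta>0$ and let $\Lh_0=0\in\RR^N$. In round $t$, FTPL plays arm $i$ with probability
\[
p_{t,i}=\PP_Z\big(\eta Z_i-\Lh_{t-1,i}>\eta Z_j-\Lh_{t-1,j}\text{ for all }j\ne i\big).
\]
These probabilities sum to one because ties have probability zero. It then sets
\[
\Lh_t=\Lh_{t-1}+\frac{\ell_{t,i_t}}{p_{t,i_t}}\,\mathbf e_{i_t}.
\]
Write $\EE_t$ and $\PP_t$ for conditioning on $i_1,\dots,i_{t-1}$. Since $\EE_t[\Lh_{t,j}-\Lh_{t-1,j}]=\ell_{t,j}\ind\{p_{t,j}>0\}$, every arm $j$ satisfies
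\begin{equation}\label{eq:bias}
\EE[\Lh_{T,j}]\le\sum_{t=1}^T\ell_{t,j}.
\end{equation}

\subsection{The Role of the Leader's Margin}

We track the best perturbed score, and the amount by which the learner's loss exceeds the fall in that score:
\[
V_t=\max_i\,(\eta Z_i-\Lh_{t,i}),\qquad D_t=\EE_t\big[\ell_{t,i_t}-(V_{t-1}-V_t)\big].
\]
Each $V_t$ is integrable, because $\Lh_t$ takes finitely many values. We need only one property of the noise.

\begin{definition}
A \emph{window bound} for $\cD$ is a concave function $\psi:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:window}
\int_w^{w+s}f(z)\,dz\le\psi\big(s\Fb(w)\big)\qquad\text{for all }w\in\RR,\ s>0.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
{\bf (Regret Bound via Margins)}
If $\psi$ is a window bound for $\cD$, then $D_t\le N\psi(1/\eta)$ in every round, and
\[
\EE\Regret_T\le\eta Q+NT\,\psi(1/\eta).
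\]
\end{theorem}

\begin{proof}
Fix a round $t$, condition on $i_1,\dots,i_{t-1}$, and write $p_i=p_{t,i}$ and $\ell_i=\ell_{t,i}$. The \emph{margin} of arm $i$ is
\[
M_i=\Big(\eta Z_i-\Lh_{t-1,i}-\max_{j\ne i}\,(\eta Z_j-\Lh_{t-1,j})\Big)_+ .
\]
It has the form $\eta(Z_i-W_i)_+$ with $W_i$ independent of $Z_i$, and $p_i=\PP_t(M_i>0)=\EE_t\Fb(W_i)$.

Playing arm $i$ lowers its score by $\ell_i/p_i$, and so lowers the best score by exactly $\min\{\ell_i/p_i,M_i\}$. The choice $i_t$ is independent of $Z$. Summing over the arms with $p_i>0$, we therefore get
\begin{equation}\label{eq:margin}
D_t=\sum_i\EE_t\big[\ell_i\ind\{M_i>0\}-\min\{\ell_i,\,p_iM_i\}\big]\le\sum_i\PP_t(0<M_i\le1/p_i).
\end{equation}
The inequality holds because the bracket is at most $1$, and vanishes if $M_i=0$ or $p_iM_i>1$. Now apply~\eqref{eq:window} conditionally on $W_i$, followed by Jensen's inequality:
\[
\PP_t(0<M_i\le1/p_i)=\PP_t\Big(W_i<Z_i\le W_i+\frac1{\eta p_i}\Big)
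\le\EE_t\,\psi\Big(\frac{\Fb(W_i)}{\eta p_i}\Big)\le\psi(1/\eta).
\]
This proves the first claim. For the second, sum over $t$ and use $V_T\ge\eta Z_j-\Lh_{T,j}$, where $j$ is a best arm:
\[
\EE\sum_{t=1}^T\ell_{t,i_t}=\EE[V_0-V_T]+\sum_{t=1}^T\EE D_t\le\eta Q+\EE[\Lh_{T,j}]+NT\,\psi(1/\eta).
\]
Inequality~\eqref{eq:bias} completes the proof.
\end{proof}

\subsection{Connection to the Gradient-Based Formulation}\label{sec:connection}

This subsection only translates notation. LT put $\hat G_t=-\Lh_t$ and $\tilde\Phi(G)=\EE_Z\max_i(G_i+\eta Z_i)$, and sample $i_t$ from $\nabla\tilde\Phi(\hat G_{t-1})$. The maximum is Lipschitz and its maximizer is almost surely unique, so this gradient equals $p_t$ by dominated convergence. Their algorithm is thus the one above. Their \emph{divergence penalty} is
\[
\EE_t\big[\tilde\Phi(\hat G_t)-\tilde\Phi(\hat G_{t-1})-\langle p_t,\hat G_t-\hat G_{t-1}\rangle\big].
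\]
The inner product equals $-\ell_{t,i_t}$, so this penalty is exactly $D_t$.

\section{Perturbations with Bounded Density}

The easiest application needs no assumption on the support.

\begin{corollary}\label{cor:bounded}
{\bf (Regret Bound for Bounded Density)}
If $f\le L$ and $\eta=(NT)^{2/3}$, then
\[
\EE\Regret_T\le(Q+\sqrt L)(NT)^{2/3}.
\]
\end{corollary}

\begin{proof}
We have $\int_w^{w+s}f\le\min\{Ls,\Fb(w)\}\le\sqrt{Ls\Fb(w)}$. Apply Theorem~\ref{thm:main} with $\psi(x)=\sqrt{Lx}$.
\end{proof}

If the support lies in $[0,1]$, we may take $Q=1$. With the same $\eta$, LT obtain $o(T)$ for such distributions (LT Corollary 3.4). For the uniform distribution they obtain $3(NT)^{2/3}$ (LT Corollary 3.3), where the bound above is $2(NT)^{2/3}$.

\section{Perturbations with Unbounded Support}

\subsection{Generalized Hazard Rate}

By Section~\ref{sec:connection}, the first claim below, taken at $\eta=1$, is LT Theorem 4.1. The second is LT Theorem 4.2.

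\begin{theorem}\label{thm:ghr}
{\bf (Li and Tewari's Main Theorem)}
Let $\alpha\in[0,1)$, and suppose that $f(z)|z|^\alpha\le C\,\Fb(z)^{1-\alpha}$ for all $z\in\RR$. Put $K=2C/(1-\alpha)$. Then $D_t\le KN\eta^{\alpha-1}$ for every $\eta>0$. For $\eta=(KNT/Q)^{1/(2-\alpha)}$,
\[
\EE\Regret_T\le2\,(KNT)^{1/(2-\alpha)}\,Q^{(1-\alpha)/(2-\alpha)}.
\]
\end{theorem}

\begin{proof}
The function $\Fb$ is nonincreasing, and $[w,w+s]$ has length at most $s$ on each side of zero. Hence
\begin{equation}\label{eq:ghrwindow}
\int_w^{w+s}f(z)\,dz\le C\,\Fb(w)^{1-\alpha}\cdot2\int_0^sz^{-\alpha}\,dz=K\big(s\Fb(w)\big)^{1-\alpha}.
\end{equation}
Apply Theorem~\ref{thm:main} with $\psi(x)=Kx^{1-\alpha}$. The stated $\eta$ makes the two terms of the regret bound equal.
\end{proof}

\subsection{Gaussian Perturbation}

For any $\lambda>0$, Jensen's inequality gives the standard bound
\begin{equation}\label{eq:max}
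\EE[\max_iZ_i]\le\lambda^{-1}\log\big(N\,\EE e^{\lambda Z_1}\big).
\end{equation}
For the standard Gaussian, the choice $\lambda=\sqrt{2\log N}$ shows that we may take $Q=\sqrt{2\log N}$.

\begin{theorem}\label{thm:gauss}
{\bf (Gaussian Regret at Any Scale)}
If $\cD$ is the standard Gaussian and $\eta\ge1$, then
\[
\EE\Regret_T\le\eta\sqrt{2\log N}+\frac{NT}{\eta}\Big(1+\sqrt{2\log\eta}\Big).
\]
\end{theorem}

\begin{proof}
Let $u=\sqrt{2\log\eta}$, so that $f(u)\le1/\eta$. Since $y\le u+y\ind\{y>u\}$, every $z\in\RR$ satisfies
\[
f(z)=\int_z^\infty yf(y)\,dy\le u\Fb(z)+f(u)\le u\Fb(z)+1/\eta.
\]
Integrate over $[w,w+s]$, and recall that this interval also has mass at most $\Fb(w)$. With $x=s\Fb(w)$,
\[
\int_w^{w+s}f(z)\,dz\le\min\{ux+s/\eta,\ \Fb(w)\}\le ux+\min\{s/\eta,\ \Fb(w)\}\le ux+\sqrt{x/\eta}.
\]
Apply Theorem~\ref{thm:main} with $\psi(x)=ux+\sqrt{x/\eta}$, for which $\psi(1/\eta)=(u+1)/\eta$.
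\end{proof}

The choice $\eta=\sqrt{NT}$ already gives regret at most $\sqrt{NT}\,\big(1+\sqrt{2\log N}+\sqrt{\log(NT)}\big)$, which refutes the conjecture of \citet{ALT15}. We record two other choices of $\eta$ and leave the arithmetic to the appendix.

\begin{corollary}\label{cor:gauss}
{\bf (Tuned Gaussian Bounds)}
Let $\cD$ be the standard Gaussian and $Q=\sqrt{2\log N}$.
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1)$, $K=\frac4{\alpha(1-\alpha)}$ and $\eta=(KNT/Q)^{1/(2-\alpha)}$. Then $\EE\Regret_T\le2\eta Q$. If $T>4$ and $\alpha=1/\log T$, then
\[
\EE\Regret_T\le56\sqrt{NT}\,N^{1/(2\log T)}\sqrt{\log N}\,\log T.
\]
If also $T>N$, this is at most $93\sqrt{NT\log N}\,\log T$.
\item[(ii)] If $\eta=\sqrt{NT}\,\big(\log(NT)/\log N\big)^{1/4}$, then
\[
\EE\Regret_T\le3\sqrt{2NT}\,\big(\log N\,\log(NT)\big)^{1/4}.
\]
\end{enumerate}
\end{corollary}

Part (i) uses LT's tuning. It contains LT Corollary 4.5 and LT Theorem 4.6, whose constants are $96$ and $278$. Part (ii) improves their rate.

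\subsection{Other Light-Tailed Perturbations}

LT's remaining regret bounds follow in the same way.

\begin{corollary}\label{cor:light}
{\bf (Regret Bound for Light Tails)}
Suppose that $f\le C\,\Fb^{1-\delta}$ for some $\delta\in(0,1)$, and let $\eta=(NT)^{(1+\delta)/(2+\delta)}$. Then
\[
\EE\Regret_T\le\big(Q+C^{1/(1+\delta)}\big)(NT)^{(1+\delta)/(2+\delta)}.
\]
If $\EE e^{\lambda Z_1}<\infty$ for some $\lambda>0$, we may take $Q=O(\log N)$.
\end{corollary}

\begin{proof}
The mass $m=\int_w^{w+s}f$ satisfies $m\le Cs\Fb(w)^{1-\delta}$ and $m\le\Fb(w)$, so $m^{1+\delta}\le Cs\Fb(w)$. Apply Theorem~\ref{thm:main} with $\psi(x)=(Cx)^{1/(1+\delta)}$. The last claim follows from~\eqref{eq:max}.
\end{proof}

Appendix~\ref{app:light} checks the hypothesis for the distributions of LT Corollary 4.11 and for the exponential power family of LT Theorem 4.13. Both results follow, because $(1+\delta)/(2+\delta)\le1/(2-\delta)$.

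\section{Conclusion and Future Work}

The regret of bandit FTPL is controlled by the probability that the perturbed leader's margin is at most the reciprocal of its sampling probability. Bounding this probability takes one conditioning and one use of Jensen's inequality, and the theorems of Li and Tewari follow.

Our Gaussian bound still contains a factor $(\log(NT))^{1/4}$. We do not know whether any logarithmic dependence on $T$ is necessary against an oblivious adversary. The margin identity also relies on each update touching one coordinate. It would be useful to have an analogue for combinatorial problems, where several coordinates change at once.

\appendix

\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:gauss}}

\begin{proof}
(i) Since $1\le Q\le N$ and $1/(2-\alpha)\le(1+\alpha)/2$, we have $1\le\eta\le K(NT)^{(1+\alpha)/2}$. Also
\[
1+\sqrt{2\log\eta}\le2+\log\eta\le3\eta^\alpha/\alpha\le K\eta^\alpha.
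\]
Theorem~\ref{thm:gauss} therefore gives $\EE\Regret_T\le\eta Q+KNT\eta^{\alpha-1}=2\eta Q$.

If $T\ge5$ and $\alpha=1/\log T$, then $\alpha\le2/3$, so $K\le12\log T$. As $T^{\alpha/2}=\sqrt e$,
\[
2\eta Q\le24\sqrt{2e}\,\sqrt{NT}\,N^{\alpha/2}\sqrt{\log N}\,\log T,
\]
and $24\sqrt{2e}<56$. If $T>N$, then $N^{\alpha/2}\le\sqrt e$, and $56\sqrt e<93$.

(ii) Since $N\le NT\le N^T$, we have $1\le\eta\le\sqrt{NT}\,T^{1/4}\le NT$. Hence $1+\sqrt{2\log\eta}\le2\sqrt{2\log(NT)}$. The first term in Theorem~\ref{thm:gauss} equals $\sqrt{2NT}\,(\log N\log(NT))^{1/4}$, and the second is at most twice that.
\end{proof}

\subsection{Distributions Covered by Corollary~\ref{cor:light}}\label{app:light}

The hypotheses of LT Corollary 4.11 include that $f$ is bounded, that $\Fb>0$ everywhere, and that $r=f/\Fb^{1-\delta}$ is monotone on some half-line $[z_0,\infty)$. The nonnegative function $r$ has integral $1/\delta$, so by monotonicity it is bounded on that half-line. Elsewhere it is at most $\sup f/\Fb(z_0)^{1-\delta}$. Thus $f\le C\,\Fb^{1-\delta}$ for some $C$. Their light tail hypothesis says that $\Fb$ decays at least exponentially, so $\EE e^{\lambda Z_1}<\infty$ for some $\lambda>0$.

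The exponential power density is $f(z)=c\,e^{-z^\beta}$ on $z\ge0$, with $\beta>1$, and it has finite exponential moments. It is decreasing there, so $\Fb(z)\ge f(z+1)$. For $z\ge0$ this gives
\[
\frac{f(z)}{\Fb(z)^{1-\delta}}\le c^\delta\exp\big((1-\delta)(z+1)^\beta-z^\beta\big),
\]
which is bounded for every $\delta\in(0,1)$.

\end{document}
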